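\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{enumerate}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\scc}{\mathrm{scc}}
\newcommand{\nsa}{\mathrm{nsa}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\CF}{\mathrm{CF2}}
\newcommand{\SCF}{\mathrm{SCF2}}
\newcommand{\Conc}{\mathrm{Conc}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title{Rationality Postulates without Admissibility:\\
An Impossibility Theorem and a Repair for SCF2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rationality Postulates without Admissibility}
\institute{}
\maketitle

\begin{abstract}
The argumentation semantics CF2 and SCF2 predict human judgments well, but the conclusions they yield in structured argumentation need not be closed under strict rules. We ask how much of these semantics can be kept once the rationality postulates are imposed. Our setting is ASPIC+ with restricted rebuttal, transposition and finitely many arguments, and we consider conflict-free, isomorphism-invariant semantics that always have an extension. We identify a graph condition, weaker than completeness, that a directional semantics satisfies exactly when it satisfies the closure and consistency postulates. An SCC-recursive semantics satisfies them exactly when its extensions are complete. We then prove that no semantics satisfies closure under strict rules together with INRA and SCOOC, the two principles that motivate SCF2. This is sharp. SCOOC confines undecided arguments to distance one from an odd cycle, and with distance two the conflict disappears. The witness is a new semantics, trimmed SCF2, which is also directional and includes all stable extensions. On every framework without self-attacks it skeptically accepts the same arguments as SCF2.
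\end{abstract}

\section{Introduction}

In Dung's theory~\cite{dung}, an \emph{argumentation framework} (\emph{AF}) records which arguments attack which, and a \emph{semantics} selects sets of jointly acceptable arguments, called \emph{extensions}. Structured formalisms such as ASPIC+~\cite{mp} build an AF from strict and defeasible rules and then apply a semantics to it. The outcome is expected to obey the \emph{rationality postulates} of Caminada and Amgoud~\cite{ca}: the accepted conclusions should be consistent and closed under the strict rules.

The usual proofs of these postulates use complete extensions. Experiments by Cramer and Guillaume~\cite{cg18,cg19}, however, support semantics like CF2, whose extensions need not even be admissible. Cramer and van der Torre~\cite{scf2,scf2j} gave a normative account of these findings. Their principle \emph{Irrelevance of Necessarily Rejected Arguments} (\emph{INRA}) lets us delete an argument that every extension attacks. Their principle \emph{Strong Completeness Outside Odd Cycles} (\emph{SCOOC}) allows an argument to be neither accepted nor attacked only if it lies on an odd cycle or is attacked from one. Their semantics SCF2 satisfies both, as well as Directionality.

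Like CF2, it violates closure under strict rules. The problem of combining this postulate with a semantics that fits human judgments was posed in~\cite{cg19} and again in~\cite{cb}, and~\cite{scf2} leaves structured argumentation to future work. In this paper we study the following research question: How much of SCF2 can an abstract semantics retain if it is to satisfy the rationality postulates? Throughout, AFs are finite, and semantics are conflict-free, invariant under isomorphism and always have an extension. The postulates refer to the well-formed ASPIC+ theories of Section~\ref{sec:prelim}.

We first translate the postulates into a principle about graphs, \emph{Closedness}. Informally, it says that one may withhold an argument only on account of an attacker that attacks nothing one accepts. Closedness implies the postulates, and for directional semantics it is equivalent to them (Theorem~\ref{thm:char}).

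Next we show what the postulates exclude. Our main negative result is that closure under strict rules, INRA and SCOOC are jointly unsatisfiable (Theorem~\ref{thm:imp}). So the defect of SCF2 is shared by every semantics that meets its two design principles. Moreover, closure forces an SCC-recursive semantics to have only complete extensions, rules out all naive-based semantics, and makes it impossible to reproduce all the rejections of SCF2 (Theorems~\ref{thm:scc} and~\ref{thm:reject}).

Finally, we show that a small concession suffices. We define an operation called \emph{trimming}, which establishes Closedness and preserves Directionality and INRA. Trimmed SCF2 leaves arguments undecided only within two attacks of an odd cycle, one more than SCOOC allows (Theorem~\ref{thm:main}). By the impossibility theorem, this distance is optimal. On AFs without self-attacks, trimming changes neither the skeptically accepted arguments of SCF2 nor those of CF2 (Theorem~\ref{thm:verdict}).

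\section{Preliminaries}
\label{sec:prelim}

We recall the required notions from abstract argumentation, then the principles and results of~\cite{scf2}, and then the rationality postulates.

\begin{definition}
An \emph{AF} is a finite directed graph $F=\langle\Ar,\att\rangle$. For $S\subseteq\Ar$, let $S^+$ be the set of arguments attacked by a member of $S$, and $S^-$ the set of arguments attacking a member of $S$. We write $a^-$ for $\{a\}^-$, $F|_S$ for the subframework induced by $S$, and $F_{-a}$ for $F|_{\Ar\setminus\{a\}}$. An argument is \emph{undecided} by $S$ iff it is not in $S\cup S^+$.

The set $S$ is \emph{conflict-free} iff $S\cap S^+=\emptyset$, and it \emph{defends} $a$ iff $a^-\subseteq S^+$. A conflict-free set is \emph{naive} iff it is maximal, \emph{complete} iff it consists exactly of the arguments it defends, and \emph{stable} iff it leaves nothing undecided.
\end{definition}

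Paths and cycles are directed and do not repeat arguments. A self-attack is an odd cycle. By Richardson's theorem~\cite{rich}, every AF without odd cycles has a stable extension.

\begin{definition}
A \emph{semantics} $\sigma$ assigns to every AF $F$ a non-empty set $\sigma(F)$ of conflict-free sets, in a way that commutes with isomorphisms. It is \emph{naive-based} iff all its extensions are naive. An argument is \emph{strongly accepted} (or skeptically accepted) iff every extension contains it, and \emph{strongly rejected} iff every extension attacks it.
\end{definition}

\begin{definition}
An argument is \emph{$k$-exposed} iff it can be reached from an argument on an odd cycle by a path of length at most $k$. A semantics $\sigma$ satisfies
\begin{itemize}
\item \emph{Directionality} iff $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ whenever $U^-\subseteq U$;
\item \emph{INRA} iff $\sigma(F)=\sigma(F_{-a})$ whenever $a$ is strongly rejected in $F$;
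\item \emph{SCOOC$_k$} iff every argument undecided by an extension is $k$-exposed.
\end{itemize}
\end{definition}

Directionality is due to Baroni and Giacomin~\cite{bg}. The principle SCOOC of~\cite{scf2} is SCOOC$_1$.

\begin{definition}
Let $D_F(S)$ be the set of arguments attacked by a member of $S$ from a different strongly connected component (SCC). For a semantics $\beta$, the semantics $\scc(\beta)$ agrees with $\beta$ on AFs with at most one SCC. On other AFs, $S\in\scc(\beta)(F)$ iff $S\cap C\in\scc(\beta)(F|_{C\setminus D_F(S)})$ for every SCC $C$. The semantics $\nsa(\beta)$ applies $\beta$ after deleting the self-attacking arguments.

A set is \emph{SCOOC-naive} iff it is maximal among the conflict-free sets that leave only 1-exposed arguments undecided. We put $\CF=\scc(\textnormal{naive})$ and $\SCF=\nsa(\scc(\textnormal{SCOOC-naive}))$.
\end{definition}

\begin{proposition}[Cramer and van der Torre~\cite{scf2}]
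\label{prop:known}
Both $\SCF$ and $\nsa(\CF)$ always have extensions and satisfy Directionality and INRA. Moreover, $\SCF$ satisfies SCOOC.
\end{proposition}

We use ASPIC+~\cite{mp} with restricted rebuttal. Premises are treated as rules without antecedents, and the contraries of the name of a rule are called its exceptions.

\begin{definition}
A \emph{theory} has a language in which each formula $\varphi$ has an opposite $-\varphi\neq\varphi$, with ${-}{-}\varphi=\varphi$. It has \emph{strict rules} $\Gamma\to\varphi$ and \emph{defeasible rules} $\Gamma\Rightarrow\varphi$, where $\Gamma$ is a finite multiset of formulas. Each defeasible rule $r$ has a set $\ex(r)$ of formulas, its \emph{exceptions}. An \emph{argument} $A$ is a finite tree of rule applications with conclusion $\Conc(A)$. The theory also specifies a \emph{preference relation} $\prec$ on arguments, which may be empty.

An argument $B$ \emph{attacks} $A$ iff $A$ has a subargument $A'$ with a defeasible top rule $r$ such that either $\Conc(B)\in\ex(r)$, or $\Conc(B)=-\Conc(A')$ and $B\not\prec A'$. A theory with finitely many arguments is called \emph{finite}, and thus determines an AF.
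\end{definition}

\begin{definition}
A theory is \emph{well-formed} iff the following hold.
\begin{enumerate}[(W1)]
\item If $\Gamma,\varphi\to\psi$ is a strict rule, then so is its \emph{transposition} $\Gamma,-\psi\to-\varphi$.
\item No two arguments that use only strict rules have opposite conclusions.
\item Let $C_1,\dots,C_n$, with $n\geq1$, be arguments with defeasible top rules. If each $D_i$ is built by strict rules from this list with its $i$-th entry omitted, then $D_i\not\prec C_i$ for some $i$.
\end{enumerate}
\end{definition}

Condition (W3) is modelled on the reasonable orderings of~\cite{mp}. It holds trivially when there are no preferences.

\begin{definition}
A semantics satisfies one of the following \emph{rationality postulates} iff the stated condition holds for every extension $E$ of the AF of every finite well-formed theory.
\begin{itemize}
\item \emph{Subargument Closure}: $E$ contains all subarguments of its members.
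\item \emph{Strict Closure}: the set $\Conc(E)$ of conclusions of $E$ is closed under the strict rules.
\item \emph{Direct Consistency}: $\Conc(E)$ contains no two opposite formulas.
\item \emph{Indirect Consistency}: neither does its closure under the strict rules.
\end{itemize}
\end{definition}

\section{A Principle for the Rationality Postulates}

A semantics sees only the graph. To satisfy the postulates, it must therefore respect every logical dependency that the graph could be hiding. The following principle expresses this.

\begin{definition}
A set $E\subseteq\Ar$ is \emph{closed} iff it contains every argument $a$ with $a^-\subseteq E^-$. A semantics satisfies \emph{Closedness} iff all its extensions are closed.
\end{definition}

A complete extension $E$ is closed, because $E^-\subseteq E^+$. More generally, we have the following description.

\begin{lemma}
\label{lem:closed}
A set $E$ is closed iff $E=\Ar\setminus T^+$ for some $T\subseteq\Ar$.
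\end{lemma}
\begin{proof}
For $T=\Ar\setminus E^-$ we have $\Ar\setminus T^+=\{a\mid a^-\subseteq E^-\}$, which equals $E$ if $E$ is closed. Conversely, if $E=\Ar\setminus T^+$, then $T\cap E^-=\emptyset$. So $a^-\subseteq E^-$ implies $a\notin T^+$. \qed
\end{proof}

\begin{theorem}
\label{thm:char}
Closedness implies all four rationality postulates. Conversely, Directionality, Subargument Closure and Strict Closure together imply Closedness.
\end{theorem}

We first need a lemma. It is the only way in which the postulates enter our negative results, and it uses no preferences.

\begin{lemma}
\label{lem:real}
Let $\sigma$ be a semantics, $F$ an AF and $E\in\sigma(F)$.
\begin{enumerate}[(a)]
\item Suppose $\sigma$ satisfies Strict Closure. If $P\subseteq E$ and $z^-=P^-$, then $z\in E$. In particular, $E$ contains all unattacked arguments, and of two arguments with the same attackers it contains both or neither.
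\item Suppose $\sigma$ satisfies Subargument Closure. If $z\in E$ and $c^-\subseteq z^-$, then $c\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $z\notin P$ in (a) and $z\neq c$ in (b). Take distinct formulas $p_a$ and $-p_a$ for $a\in\Ar$. For each $a\neq z$, take the rule $\Rightarrow p_a$ with exceptions $\{p_b\mid b\in a^-\}$. For (a), add the strict rule $\{p_e\mid e\in P\}\to p_z$ and its transpositions. For (b), add instead the rule $p_c\Rightarrow p_z$ with exceptions $\{p_b\mid b\in z^-\}$.

Every rule with a conclusion $-p_e$ has $-p_z$ among its antecedents, so it is never applicable. Hence the theory is well-formed and has exactly one argument $A_a$ for each $p_a$, and no others. The assumption $z^-=P^-$, respectively $c^-\subseteq z^-$, ensures that $a\mapsto A_a$ is an isomorphism from $F$ to the AF of the theory. So $\{A_a\mid a\in E\}$ is an extension, and the postulate gives the claim. \qed
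\end{proof}

\begin{proof}[of Theorem~\ref{thm:char}]
Let $E$ be a closed conflict-free set in the AF of a finite well-formed theory. Every attacker of a subargument of $A$ attacks $A$, which gives Subargument Closure. If $A$ results from applying a strict rule to $A_1,\dots,A_n\in E$, then $A^-=\bigcup_i A_i^-\subseteq E^-$. So $A\in E$, which gives Strict Closure.

Suppose that $A,B\in E$ have opposite conclusions. List as $C_1,\dots,C_n$ the maximal occurrences, in $A$ and in $B$, of subarguments with a defeasible top rule. By (W2), $n\geq1$. Fix $i$, say with $C_i$ occurring in $A$, and descend from the root of $A$ to $C_i$. At the root, $B$ is an argument for the opposite of the current conclusion. Each step passes a strict rule. Applying its transposition to the argument obtained so far and to the siblings of the next node gives an argument for the opposite of the next conclusion. We end with an argument $D_i$ for $-\Conc(C_i)$, built by strict rules from the other entries of the list. Since $D_i^-\subseteq E^-$, we have $D_i\in E$. By (W3), some $D_i$ attacks $A$ or $B$, contradicting conflict-freeness. This proves Direct Consistency, and Indirect Consistency follows with Strict Closure.

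For the converse, let $E\in\sigma(F)$ and $c^-\subseteq E^-$. Obtain $F'$ by adding an argument $z$ that attacks nothing and has $z^-=E^-$. By Directionality, $E=E'\cap\Ar$ for some $E'\in\sigma(F')$. Lemma~\ref{lem:real}(a) gives $z\in E'$, and then Lemma~\ref{lem:real}(b) gives $c\in E'$. Hence $c\in E$. \qed
\end{proof}

\section{What the Postulates Exclude}

Consider four witnesses. Ann says that Bob is unreliable, Bob says so of Cat, Cat of Dan, and Dan of Ann. This gives a cycle of four arguments $a,b,c,d$. Suppose also that Ann has all her information from Dan, so that if Dan is unreliable, it strictly follows that Ann is. Applying this rule to $c$ gives a fifth argument $e$, and we obtain the AF $G$ of Figure~\ref{fig:ex}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=latex,thick,every node/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node (a) at (0,0) {$a$};
\node (b) at (0,1.5) {$b$};
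\node (c) at (1.5,1.5) {$c$};
\node (d) at (1.5,0) {$d$};
\node (e) at (-1.3,0.75) {$e$};
\draw (a)--(b); \draw (b)--(c); \draw (c)--(d); \draw (d)--(a);
\draw (b)--(e); \draw (e)--(a);
\node (p) at (4.5,0) {$a$};
\node (q) at (6.3,0) {$b$};
\node (r) at (5.4,1.5) {$c$};
\draw (p)--(q); \draw (q)--(r); \draw[<->] (p)--(r);
\end{tikzpicture}
\caption{Left: the AF $G$, whose only odd cycle consists of $a$, $b$ and $e$. Right: the AF $H$, used in~\cite{scf2} to show that stable and preferred semantics violate INRA.}
\label{fig:ex}
\end{figure}

\begin{theorem}
\label{thm:imp}
No semantics satisfies Strict Closure, INRA and SCOOC.
\end{theorem}
\begin{proof}
Suppose $\sigma$ does, and let $E\in\sigma(G)$. The argument $d$ is not 1-exposed, so $E$ contains $c$ or $d$. Since $c$ and $e$ have the same attackers, $E$ contains $e$ or $d$ by Lemma~\ref{lem:real}(a). Both attack $a$. Thus $a$ is strongly rejected, and $\sigma(G)=\sigma(G_{-a})$.

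The AF $G_{-a}$ is acyclic, so by SCOOC its extensions are stable. Its only stable extension is $\{b,d\}$. Hence $\sigma(G)=\{\{b,d\}\}$, and $e$ is strongly rejected in $G$. A second use of INRA gives $\sigma(G_{-e})=\{\{b,d\}\}$. But $G_{-e}$ is a four-cycle, and a rotation maps $\{b,d\}$ to $\{a,c\}$. This contradicts invariance under isomorphism. \qed
\end{proof}

The next three theorems show that other features of SCF2 must be given up too, however far SCOOC is relaxed.

The first concerns the general SCC-recursive schema of Baroni et al.~\cite{bgg}, which covers complete, grounded, preferred and CF2 semantics. In this schema, each SCC is evaluated after deleting the arguments that the extension attacks from outside it. The evaluation may also depend on which remaining arguments are defended against outside attackers. We need only its effect on a component $\{z\}$. Fix $z$. There are families $\mathcal B_0,\mathcal B_1\subseteq\{\emptyset,\{z\}\}$, with $\mathcal B_1=\sigma(\langle\{z\},\emptyset\rangle)$, such that the following holds. If $F'$ arises from $F$ by adding $z$ as a new argument that attacks nothing, then $\sigma(F')$ consists of the sets $E\cup Z$ with $E\in\sigma(F)$, where $Z=\emptyset$ if $E$ attacks $z$, $Z\in\mathcal B_1$ if $E$ defends $z$, and $Z\in\mathcal B_0$ otherwise.

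\begin{theorem}
\label{thm:scc}
For an SCC-recursive semantics, the following are equivalent: it satisfies Strict Closure; it satisfies all four postulates; all its extensions are complete.
\end{theorem}
\begin{proof}
Complete extensions are closed, so by Theorem~\ref{thm:char} it suffices to derive completeness from Strict Closure. We use Lemma~\ref{lem:real}(a) three times.

First, unattacked arguments are accepted, so $\mathcal B_1=\{\{z\}\}$. Second, consider the AF in which one argument $s$ attacks itself and $z$. Its set of extensions is $\mathcal B_0$. Since $s$ and $z$ have the same attackers and $s$ cannot be accepted, $\mathcal B_0=\{\emptyset\}$.

Third, let $E\in\sigma(F)$ and $a\in\Ar$, where after renaming $z\notin\Ar$. Add $z$ with $z^-=a^-$. Then $E$ extends to an extension that contains $z$ iff $E$ defends $a$. That extension contains $z$ iff it contains $a$. So $E$ is complete. \qed
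\end{proof}

Let $K$ be the AF with arguments $x_i,y_i,z_i$ for $i\in\mathbb Z_3$, in which $x_i$ attacks $x_{i+1}$, $y_i$ and $z_i$, and $y_i$ attacks $z_i$. A CF2 or SCF2 extension contains $y_i$ iff it omits $x_i$. So both semantics strongly reject $z_0$, $z_1$ and $z_2$.

\begin{theorem}
\label{thm:reject}
A semantics that satisfies Strict Closure does not strongly reject all of $z_0,z_1,z_2$ in $K$, and it is not naive-based.
\end{theorem}
\begin{proof}
An extension $E$ contains at most one $x_j$, so it omits both $x_i$ and $x_{i+1}$ for some $i$. Since $y_i$ and $x_{i+1}$ have the same attackers, $y_i\notin E$. Thus $E$ does not attack $z_i$. In $K$ with $z_0,z_1,z_2$ deleted, the same reasoning gives an $i$ for which $E\cup\{y_i\}$ is a larger conflict-free set. \qed
\end{proof}

\begin{theorem}
\label{thm:max}
Suppose a semantics satisfies both closure postulates and INRA, and includes all stable extensions. Then on some AF one of its extensions is properly contained in another.
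\end{theorem}
\begin{proof}
The AF $H$ of Figure~\ref{fig:ex} has the stable extension $\{a\}$. We show that $\emptyset\in\sigma(H)$. Since $b^-\subseteq c^-$, Lemma~\ref{lem:real}(b) excludes $\{c\}$. If $\emptyset\notin\sigma(H)$, then every extension is $\{a\}$ or $\{b\}$, so $c$ is strongly rejected. As $a$ is unattacked in $H_{-c}$, we get $\sigma(H)=\sigma(H_{-c})=\{\{a\}\}$. Now $b$ is strongly rejected, so $\sigma(H_{-b})=\{\{a\}\}$. This contradicts the symmetry of $H_{-b}$. \qed
\end{proof}

\section{Trimmed SCF2 Semantics}

An SCF2 extension may leave an argument undecided while accepting another argument that is open to the same objections. Our repair requires the extension to name, for each undecided argument, an attacker that is responsible. It must then give up everything else that this attacker attacks. The choice of attacker matters. Directionality will hold because we take it from the same SCC, and INRA because we disregard strongly rejected arguments. Taking it from an odd cycle limits how far the change spreads.

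\begin{definition}
Let $\sigma$ be a semantics and $F$ an AF. Let $F^\circ$ be the result of deleting from $F$ all arguments strongly rejected under $\sigma$. For an argument $u$ of $F^\circ$, consider its attackers within its own SCC of $F^\circ$. If some of them lie on an odd cycle of $F^\circ$, these are the \emph{suspects} of $u$. Otherwise all of them are.

We call $\sigma$ \emph{trimmable} iff in every AF, every argument undecided by some extension has a suspect.
\end{definition}

An argument undecided by some extension is not strongly rejected, so it does belong to $F^\circ$.

\begin{definition}
Let $\sigma$ be trimmable and $S\in\sigma(F)$. A \emph{blame function} for $S$ assigns to each argument undecided by $S$ one of its suspects. The \emph{trimmed semantics} $\tr(\sigma)$ has as extensions of $F$ all sets
\[
S\setminus W^+,
\]
where $S\in\sigma(F)$ and $W$ is the image of a blame function for $S$.
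\end{definition}

\begin{example}
In $G$, the set $\{a,c\}$ is an SCF2 extension. It accepts Cat's testimony but leaves its consequence $e$ undecided. The only suspect of $e$ is $b$, so trimming removes $c$ and yields $\{a\}$. Now $d$ is undecided, at distance two from the odd cycle.
\end{example}

\begin{theorem}
\label{thm:main}
$\SCF$ and $\nsa(\CF)$ are trimmable. Their trimmed versions satisfy all four rationality postulates, Directionality and INRA, and include all stable extensions. Moreover, $\tr(\SCF)$ satisfies SCOOC$_2$.
\end{theorem}

The proof rests on two lemmas, the first of which applies to any trimmable semantics.

\begin{lemma}
\label{lem:trim}
If $\sigma$ is trimmable, then $\tr(\sigma)$ is a semantics satisfying Closedness. If $\sigma$ satisfies Directionality, so does $\tr(\sigma)$, and likewise for INRA.
\end{lemma}
\begin{proof}
Every $S\in\sigma(F)$ has a blame function, subsets of $S$ are conflict-free, and the construction commutes with isomorphisms. So $\tr(\sigma)$ is a semantics. Every argument outside $S$ is attacked by $S$ or by $W$, and no member of $S$ is attacked by $S$. Hence $S\setminus W^+=\Ar\setminus(S\cup W)^+$, which is closed by Lemma~\ref{lem:closed}.

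\emph{Directionality.} Let $U^-\subseteq U$. By Directionality of $\sigma$, an argument of $U$ is strongly rejected in $F$ iff it is so in $F|_U$. Thus $(F|_U)^\circ$ is the part of $F^\circ$ within $U$. An SCC or cycle of $F^\circ$ that meets $U$ lies within $U$. Therefore arguments in $U$ have the same suspects in $F$ and in $F|_U$. The suspects of arguments outside $U$ lie outside $U$, and so attack nothing in $U$.

An argument of $U$ is undecided by $S\in\sigma(F)$ iff it is undecided by $S\cap U$. So a blame function for $S$ restricts to one for $S\cap U$ in $F|_U$. If $W$ and $W_U$ are their images, then
\[
(S\setminus W^+)\cap U=(S\cap U)\setminus W_U^+ .
\]
Every extension in $\sigma(F|_U)$ has the form $S\cap U$, and every blame function for it can be extended to one for $S$. The equation thus gives both required inclusions.

\emph{INRA.} Suppose every extension in $\tr(\sigma)(F)$ attacks $a$. Each $S\in\sigma(F)$ contains such an extension, so $a$ is strongly rejected under $\sigma$. Hence $\sigma(F)=\sigma(F_{-a})$, and consequently $F^\circ=(F_{-a})^\circ$. Each $S$ leaves the same arguments undecided in both AFs, and these have the same suspects. So the sets $S\setminus W^+$ are the same. \qed
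\end{proof}

\begin{lemma}
\label{lem:suspect}
$\SCF$ and $\nsa(\CF)$ are trimmable. Under $\SCF$, every suspect of an undecided argument lies on an odd cycle.
\end{lemma}
\begin{proof}
Let $\sigma$ be either semantics, and let $u$ be undecided by $S\in\sigma(F)$. Repeated use of INRA gives $S\in\sigma(F^\circ)$. If $u$ attacks itself, then it is its own suspect and lies on an odd cycle, so both claims hold for $u$.

Otherwise let $F'$ be $F^\circ$ without its self-attacking arguments, let $C$ be the SCC of $u$ in $F'$, and put $C'=C\setminus D_{F'}(S)$. Then $u\in C'$, and $S\cap C$ is a $\sigma$-extension of $F|_{C'}$ that leaves $u$ undecided. This is impossible if $C=\{u\}$. So $u$ has an attacker in $C$, and hence a suspect.

If $\sigma=\SCF$, then SCOOC shows that $u$ or one of its attackers lies on an odd cycle of $F|_{C'}$. In either case an attacker of $u$ does. This attacker is in $C$, and the cycle is in $F^\circ$. So all suspects of $u$ lie on odd cycles. \qed
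\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The postulates, Directionality and INRA follow from Lemmas~\ref{lem:trim} and~\ref{lem:suspect}, Proposition~\ref{prop:known} and Theorem~\ref{thm:char}.

A stable extension $S$ remains stable when the self-attacking arguments are deleted. For each SCC $C$, the set $S\cap C$ is stable in $F|_{C\setminus D_F(S)}$, and stable sets are both naive and SCOOC-naive. By induction, $S$ is an extension under $\SCF$ and $\nsa(\CF)$. Its only blame function is empty, so trimming keeps it.

Finally, let $x$ be undecided by an extension $E=S\setminus W^+$ of $\tr(\SCF)$. By Lemma~\ref{lem:suspect}, all members of $W$ lie on odd cycles. Since $x\notin E$, it is attacked by $W$ or by some $s\in S$. In the first case $x$ is 1-exposed. In the second case $s\notin E$, so $s\in W^+$ and $x$ is 2-exposed. \qed
\end{proof}

We can now say exactly how closely undecided arguments can be confined to odd cycles. Table~\ref{tab} summarizes the situation.

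\begin{theorem}
\label{thm:threshold}
A semantics satisfying the four postulates, Directionality and SCOOC$_k$ exists iff $k\geq1$. One that also satisfies INRA exists iff $k\geq2$. Both statements remain true without Directionality.
\end{theorem}
\begin{proof}
The statement with INRA follows from Theorems~\ref{thm:imp} and~\ref{thm:main}. In the AF in which $s$ attacks itself and $z$, Lemma~\ref{lem:real}(a) allows only the empty extension. It leaves $z$ undecided, so $k=0$ is impossible. Neither lower bound uses Directionality.

For $k=1$, let $O$ be the set of arguments on odd cycles, and let $\sigma_1(F)$ be the set of stable extensions of $F|_{\Ar\setminus O^+}$. Since $O\subseteq O^+$, there is one by Richardson's theorem. Each $E\in\sigma_1(F)$ equals $\Ar\setminus(E\cup O)^+$, so it is closed, and it leaves only members of $O^+$ undecided. If $U^-\subseteq U$, then $O^+\cap U$ is determined by $F|_U$, so $E\cap U\in\sigma_1(F|_U)$. Conversely, any $E_U\in\sigma_1(F|_U)$ becomes a member of $\sigma_1(F)$ when we add a stable extension of $F|_{\Ar\setminus(U\cup O^+\cup E_U^+)}$. Thus $\sigma_1$ is directional. \qed
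\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & Postulates & Directionality & INRA & SCOOC & SCOOC$_2$\\
\hline\hline
complete & \checkmark & \checkmark & \checkmark & $\times$ & $\times$\\
\hline
$\SCF$ & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark\\
\hline
$\sigma_1$ & \checkmark & \checkmark & $\times$ & \checkmark & \checkmark\\
\hline
$\tr(\SCF)$ & \checkmark & \checkmark & \checkmark & $\times$ & \checkmark\\
\hline
\end{tabular}
\vspace{1mm}
\caption{Any two of the requirements in Theorem~\ref{thm:imp} can be met by a directional semantics. For Directionality and INRA of complete semantics, see~\cite{bg,scf2}. It violates every SCOOC$_k$ on a long path starting at a self-attacking argument.}
\label{tab}
\end{table}

It remains to compare the verdicts reached before and after trimming.

\begin{theorem}
\label{thm:verdict}
Let $\sigma$ be $\SCF$ or $\nsa(\CF)$, and let $a$ be an argument of an AF.
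\begin{enumerate}[(a)]
\item The argument $a$ is strongly accepted under $\tr(\sigma)$ iff all its attackers are strongly rejected under $\sigma$.
\item If no attacker of $a$ attacks itself, then $a$ is strongly accepted under $\tr(\sigma)$ iff it is strongly accepted under $\sigma$.
\item If $a$ is strongly rejected under $\tr(\sigma)$, it is so under $\sigma$. The converse holds if $\sigma=\SCF$ and $a$ is not 2-exposed.
\end{enumerate}
\end{theorem}

Neither restriction can be dropped, for any semantics satisfying Strict Closure. For (b), SCF2 accepts $z$ when $s$ attacks itself and $z$, which Lemma~\ref{lem:real}(a) forbids. For (c), see Theorem~\ref{thm:reject}.

For the proof we must know that a suspect which does not attack itself is accepted by some extension. The following lemma provides the strongly connected case. The construction in the proof of Lemma~4 of~\cite{scf2} aims at the same conclusion, but it infers an odd cycle through a given argument from an odd closed walk through it. We give a proof that avoids this step. It also covers the uses of that lemma needed for Proposition~\ref{prop:known}.

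\begin{lemma}
\label{lem:parity}
In a strongly connected AF without self-attacks, every argument $c$ belongs to a SCOOC-naive set.
\end{lemma}
\begin{proof}
Let $\delta(x)$ be the length of a shortest path from $c$ to $x$. Call an attack $(x,y)$ \emph{regular} iff $\delta(x)$ and $\delta(y)$ differ in parity. Every cycle has an even number of regular attacks, so a cycle with exactly one irregular attack is odd.

Let $X$ be the set of arguments on no odd cycle. Let $R$ be the set of arguments that have a path to $c$ all of whose members other than $c$ are in $X$. Thus $c\in R$, and every member of $X$ that attacks $R$ belongs to $R$.

We claim that every attack $(x,y)$ with $x\in X$ and $y\in R$ is regular. We use induction on the length of a shortest path $P$ witnessing $y\in R$. By the induction hypothesis, all attacks on $P$ are regular. So are all attacks on a shortest path $Q$ from $c$ to $x$. Let $v$ be the last argument of $Q$ that lies on $P$; it exists because $c$ lies on both. Follow $Q$ from $v$ to $x$, then the attack $(x,y)$, then $P$ from $y$ to $v$. By the choice of $v$, this is a cycle through $x$. If $(x,y)$ were irregular, it would be odd, contradicting $x\in X$.

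Put $A=\{x\in R\mid\delta(x)\text{ is even}\}$, so that $c\in A$. An attack $(x,y)$ within $A$ would be irregular, so the claim would give $x=c$. Then $y\neq c$, so $y\in X$. But $(c,y)$ and a path witnessing $y\in R$ would form an odd cycle through $y$. Hence $A$ is conflict-free.

Let $b\in A^-$ be an argument that is not 1-exposed. Then $b\in R$, and $\delta(b)$ is odd by the claim. The predecessor of $b$ on a shortest path from $c$ lies in $X$, attacks $R$ and has even distance from $c$. So it is in $A$, and $b\in A^+$.

By Richardson's theorem, the subframework induced by $X\setminus(A\cup A^+\cup A^-)$ has a stable extension $B$. Then $A\cup B$ is conflict-free, and by the previous paragraph it leaves only 1-exposed arguments undecided. A maximal superset with these two properties is as required. \qed
\end{proof}

\begin{lemma}
\label{lem:cred}
Under $\SCF$ and $\nsa(\CF)$, an argument that is neither self-attacking nor strongly rejected belongs to some extension.
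\end{lemma}
\begin{proof}
Let $S$ be an extension that does not attack the given argument $c$. We may delete all self-attacking arguments, and we use induction on $|\Ar|$. If $F$ is strongly connected, apply Lemma~\ref{lem:parity} for SCF2, and extend $\{c\}$ to a naive set for CF2.

Otherwise let $C$ be the SCC of $c$. The extension $S\cap C$ of $F|_{C\setminus D_F(S)}$ does not attack $c$, so this smaller AF has an extension $S_C$ containing $c$. Order the SCCs topologically. Keep $S$ on those before $C$ and use $S_C$ on $C$. On each later SCC, choose any extension of the part not attacked by the arguments chosen so far. The union is an extension of $F$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:verdict}]
(a) Suppose all attackers of $a$ are strongly rejected under $\sigma$. Then no $\sigma$-extension attacks $a$. None leaves it undecided, since it has no suspect. So every $\sigma$-extension contains $a$. Suspects belong to $F^\circ$, so none attacks $a$, and trimming never removes it.

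Now suppose an attacker $b$ of $a$ is not strongly rejected. If $b$ does not attack itself, some $\sigma$-extension contains $b$ by Lemma~\ref{lem:cred}. That extension and its trimmings omit $a$. If $b$ attacks itself, it is undecided by some $\sigma$-extension and is its own suspect. A blame function mapping $b$ to $b$ yields an extension without $a$.

(b) Every $\sigma$-extension contains a $\tr(\sigma)$-extension, which gives one direction. If $a$ is strongly accepted under $\sigma$, none of its attackers is in a $\sigma$-extension. By Lemma~\ref{lem:cred} they are all strongly rejected, and (a) applies.

(c) The first claim again holds because every $\sigma$-extension contains a trimmed one. By Lemma~\ref{lem:suspect}, trimming an SCF2 extension removes only 1-exposed arguments. If $a$ is not 2-exposed, none of these attacks $a$. \qed
\end{proof}

\section{Empirical Cognitive Studies}

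Cramer and Guillaume~\cite{cg19} compare the responses \emph{accept}, \emph{reject} and \emph{undecided} with strong acceptance, strong rejection and the absence of both. By Theorem~\ref{thm:verdict}, on an AF without self-attacks trimmed SCF2 predicts \emph{accept} exactly where SCF2 does. The only possible change there is from \emph{reject} to \emph{undecided}, within two attacks of an odd cycle.

On AFs without odd cycles, the two semantics have the same extensions. This covers simple and floating reinstatement. They also agree on the 3-cycle reinstatement framework of~\cite{cg18}, which separates CF2 from preferred semantics. In it, all members of a three-cycle attack a fourth argument, which attacks a fifth. Each SCF2 extension consists of the fifth argument and one member of the cycle. The blamed argument attacks neither of them, so nothing is trimmed. The pattern of judgments that SCF2 predicts on these frameworks is therefore compatible with the postulates. We have not reanalysed the data of~\cite{cg19}.

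The AF $K$ suggests a further experiment. If participants reject $z_0$, $z_1$ and $z_2$, as CF2 and SCF2 predict, then by Theorem~\ref{thm:reject} no semantics satisfying Strict Closure matches their judgments.

\section{Related Work}

Caminada and Amgoud~\cite{ca} introduced the postulates and the use of transposition, and Modgil and Prakken~\cite{mp} established the postulates for complete extensions in the presence of preferences. The consistency argument in Theorem~\ref{thm:char} follows theirs, with Closedness in place of completeness. Dung and Thang~\cite{dt} derive closure and consistency from abstract conditions on how arguments, attacks and the underlying logic are related. Our conditions concern the semantics.

That the known naive-based semantics violate closure was observed before~\cite{cg19,cb}. Cramer and Bhadra~\cite{cb} suggest adapting CF2 to frameworks with an explicit relation of deductive support. Cramer and Friese~\cite{cf} develop such frameworks for versions of preferred and grounded semantics, and Liao~\cite{liao} adds an explicit subargument relation. These approaches give the semantics more than the attack graph, so our impossibility theorems do not apply to them. Trimming needs no such information and leaves the construction of the AF unchanged.

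The idea that an argument can block another without itself being accepted is familiar from defeasible logic~\cite{gov}. Trimming gives this role to selected arguments on cycles.

\section{Conclusion and Future Work}

For finite AFs and well-formed ASPIC+ theories with restricted rebuttal, we have reached two main conclusions.
\begin{enumerate}
\item The principles INRA and SCOOC are jointly incompatible with closure under strict rules. Within the SCC-recursive schema, closure requires complete extensions.
\item If undecided arguments may lie one step further from odd cycles, the closure and consistency postulates can be satisfied together with INRA and Directionality. In the absence of self-attacks, this can be done without changing what SCF2 strongly accepts.
\end{enumerate}

Theories over classical logic generate infinitely many arguments and raise the further postulates of non-interference and crash-resistance~\cite{cam}, which we have not treated. We have also not determined whether another semantics with the properties of Theorems~\ref{thm:main} and~\ref{thm:verdict}(b) can retain more of the rejections of SCF2. On the empirical side, the framework $K$ offers a direct test of whether human judgments can be matched by an abstract semantics that respects closure.

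\begin{thebibliography}{99}

\bibitem{bg}
P. Baroni and M. Giacomin.
On principle-based evaluation of extension-based argumentation semantics.
\emph{Artificial Intelligence}, 171:675--700, 2007.

\bibitem{bgg}
P. Baroni, M. Giacomin, and G. Guida.
SCC-recursiveness: a general schema for argumentation semantics.
\emph{Artificial Intelligence}, 168:162--210, 2005.

\bibitem{cam}
M. Caminada.
Rationality postulates: applying argumentation theory for non-monotonic reasoning.
\emph{Journal of Applied Logics}, 4(8):2707--2734, 2017.

\bibitem{ca}
M. Caminada and L. Amgoud.
On the evaluation of argumentation formalisms.
\emph{Artificial Intelligence}, 171:286--310, 2007.

\bibitem{cb}
M. Cramer and M. Bhadra.
Technical report of ``Deductive joint support for rational unrestricted rebuttal''.
arXiv:2005.03620, 2020.

\bibitem{cf}
M. Cramer and T. Friese.
Satisfying rationality postulates of structured argumentation through deductive support -- technical report.
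arXiv:2604.21515, 2026.

\bibitem{cg18}
M. Cramer and M. Guillaume.
Empirical cognitive study on abstract argumentation semantics.
In \emph{Proceedings of COMMA 2018}, pages 413--424, 2018.

\bibitem{cg19}
M. Cramer and M. Guillaume.
Empirical study on human evaluation of complex argumentation frameworks.
In \emph{Proceedings of JELIA 2019}, pages 102--115, 2019. Technical report: arXiv:1902.10552.

\bibitem{scf2}
M. Cramer and L. van der Torre.
SCF2 -- an argumentation semantics for rational human judgments on argument acceptability: technical report.
arXiv:1908.08406, 2019.

\bibitem{scf2j}
M. Cramer and L. van der Torre.
An argumentation semantics for rational human evaluation of arguments.
\emph{Frontiers in Artificial Intelligence}, 6, 2023.

\bibitem{dung}
P. M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
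\emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem{dt}
P. M. Dung and P. M. Thang.
Closure and consistency in logic-associated argumentation.
\emph{Journal of Artificial Intelligence Research}, 49:79--109, 2014.

\bibitem{gov}
G. Governatori, M. J. Maher, G. Antoniou, and D. Billington.
Argumentation semantics for defeasible logic.
\emph{Journal of Logic and Computation}, 14(5):675--702, 2004.

\bibitem{liao}
B. Liao.
Subargument argumentation frameworks: separating direct conflict from structural dependency.
arXiv:2601.12038, 2026.

\bibitem{mp}
S. Modgil and H. Prakken.
A general account of argumentation with preferences.
\emph{Artificial Intelligence}, 195:361--397, 2013.

\bibitem{rich}
M. Richardson.
Solutions of irreflexive relations.
\emph{Annals of Mathematics}, 58:573--590, 1953.

\end{thebibliography}
\end{document}
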